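\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\UU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}

\title{Projection to Fairness\\ without the Sensitive Variable}
\author{Claude}
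\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of demographic parity in regression when the regressor may not observe the sensitive variable. The result holds for any number of groups and for vector responses; the previous solution covers two groups and a scalar response. The cost is the value of a dual problem that always has a solution. Under a non-degeneracy condition, the optimal fair regressor is unique and is a partial gradient of one convex function. For bounded scalar responses we also find the minimax rates of post-processing with $n$ observations: $n^{-1/2}$ for the cost of fairness, $n^{-1/4}$ for the optimal regressor, and $n^{-2/5}$ for excess risk and total variation unfairness together. These exponents do not depend on the number of groups.
\end{abstract}

\section{Introduction}

Predictions learned from data now inform decisions about credit, employment and justice. They are often required to treat alike the groups defined by a \emph{sensitive variable}, such as gender or ethnic origin. In many of these applications the sensitive variable is missing at prediction time, or its use is forbidden. Dropping it does not make a prediction fair, because the other features are correlated with it. This leads to two questions: how much accuracy does fairness cost when group membership can only be guessed, and which predictor pays exactly this cost?

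We study these questions for regression. A response $Y\in\R^d$ is to be predicted from features $X$, and a prediction $Z$ is evaluated by its quadratic risk $\E|Y-Z|^2$. It satisfies \emph{demographic parity} (DP) if it is independent of the sensitive variable $S\in[k]:=\{1,\dots,k\}$. The \emph{cost of fairness} is the increase in the best achievable risk caused by this constraint. The problem is called \emph{aware} if $S$ is one of the features, and \emph{unaware} otherwise.

The aware problem is well understood. Le Gouic, Loubes and Rigollet \cite{LLR} expressed the cost of any constraint on the laws of $Z$ given $S$ through Wasserstein distances. They showed, as did Chzhen et al.\ \cite{CDHOP} independently, that the optimal DP-fair regressor transports each group to a Wasserstein barycenter. There are extensions to relaxed constraints \cite{CS,WZW}, vector responses \cite{LLGY} and other losses \cite{FWWZ}, and there are rates of estimation \cite{CDHOP,Fuk}.

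Less is known about the unaware problem. The closest work is that of Divol and Gaucher \cite{DG}, who solved it for $k=2$ and $d=1$. Generali Lince et al.\ \cite{GL} extended their solution to Wasserstein and total variation penalties, again for $k=2$ and $d=1$. Both papers split the population in two according to the sign of $\P(S=1|X)-\P(S=1)$, and then solve a transport problem between the two parts. With three groups there is no such sign. Divol and Gaucher leave open the case of more than two groups, that of vector responses, and the analysis of estimators. For general $k$, the optimal predictor has been described when predictions are confined to a fixed finite set \cite{XZ,TCH}.

\subsection*{Our contributions}
We address these three open questions. Theorem~\ref{th:pc} extends the cost formula of \cite{LLR} to arbitrary features. Our main result, Theorem~\ref{th:main}, solves the DP-fair problem and its total variation relaxation for all $k$ and $d$. Existence of primal and dual solutions needs only a second moment. Uniqueness needs a condition which, for $k=2$ and $d=1$, is that of \cite{DG,GL}.

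For $d=1$, Theorems~\ref{th:upper}, \ref{th:online} and \ref{th:lower} give upper and lower bounds of the same order in $n$, with no logarithmic factor, for three estimation problems. To our knowledge these are the first minimax rates for unaware fair regression, even for two groups. In particular, the optimal fair regressor can only be learned at rate $n^{-1/4}$, against $n^{-1/2}$ in the aware case \cite{CDHOP}.

Section~\ref{s:fair} sets up the model. Section~\ref{s:cost} treats general fairness constraints, Section~\ref{s:dp} treats demographic parity, and Section~\ref{s:est} treats estimation. All proofs are in Appendix~\ref{s:proofs}.

\section{Fair regressors}\label{s:fair}

Let $(X,S,Y)$ take values in $\X\times[k]\times\R^d$, where $\X$ is a measurable space, $\E|Y|^2<\infty$, and $\pi_s:=\P(S=s)>0$ for all $s$. Set
\[
\eta(x):=\E[Y|X=x],\qquad p(x):=\big(\P(S=s|X=x)\big)_{s\in[k]},\qquad \Delta(x):=p(x)-\pi .
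\]
We also write $\eta,p,\Delta$ for the random variables $\eta(X),p(X),\Delta(X)$. We exclude the trivial case $\Delta=0$ a.s., in which every prediction is fair. The Euclidean, $\ell_1$ and $\ell_\infty$ norms are denoted by $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$.

A \emph{regressor} is a square-integrable random vector $Z=g(X,U)\in\R^d$, where $U$ is uniform on $[0,1]$ and independent of $(X,S,Y)$. We identify $Z$ with $g$. Its excess risk is
\[
\EE(Z):=\E|Y-Z|^2-\E|Y-\eta|^2=\E|Z-\eta|^2 .
\]
Since $Z$ and $S$ are independent given $X$, for every bounded Borel $f$ we have
\begin{equation}\label{eq:bayes}
\E[f(Z)\one_{\{S=s\}}]=\E[f(Z)p_s].
\end{equation}
The following notions are those of \cite{LLR}, stated for randomized regressors.

\begin{defi}[Profiles and PC classes]
The \emph{fairness profile} of $Z$ is the vector of its $k$ conditional laws given $S=s$. A class $\GG$ is \emph{profile complete} (PC) if it consists of all regressors whose profile lies in a given set $\CC$ of $k$-tuples of laws with finite second moments. It is \emph{convex} if $\CC$ is stable under mixtures. It is \emph{closed} if $\CC$ is stable under weak limits of sequences with bounded second moments.
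\end{defi}

\noindent The following PC classes are closed and convex.
\begin{itemize}
\item \textbf{Demographic parity.} All entries of the profile are equal. By \eqref{eq:bayes}, this means that $\E[\Delta|Z]=0$.
\item \textbf{Approximate parity.} The entries of the profile are pairwise within distance $\alpha$, in total variation or in the $2$-Wasserstein distance $W_2$.
\item \textbf{Bounded conditional variance.} The variance of $\E[Z|S]$ is at most $\alpha$.
\end{itemize}

\section{An exact formula for the cost of fairness}\label{s:cost}

When $S$ is hidden, its role passes to the posterior $p$. Let $\rho$ be the law of $p$, and let $\mu_q$ be the conditional law of $\eta$ given $p=q$. Call a law on $\R^d$ \emph{regular} if it has a Lebesgue density, or if $d=1$ and it has no atoms.

\begin{thm}\label{th:pc}
Let $\GG$ be a nonempty PC class defined by $\CC$. Then
\begin{equation}\label{eq:pc}
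\inf_{Z\in\GG}\EE(Z)=\inf\left\{\int W_2^2(\mu_q,\nu_q)\,\rho(\ud q)\ :\ \Big(\frac1{\pi_s}\int q_s\,\nu_q\,\rho(\ud q)\Big)_{s\in[k]}\in\CC\right\},
\end{equation}
where $q\mapsto\nu_q$ ranges over probability kernels. If $\GG$ is closed, the infimum is attained. If $\mu_q$ is regular for $\rho$-a.e.\ $q$, every minimizer is a function of $(\eta,p)$, and if $\GG$ is also convex there is at most one minimizer.
\end{thm}

In the aware case, $\rho$ gives mass $\pi_s$ to the $s$-th vertex of the simplex. The integral in \eqref{eq:pc} is then $\sum_s\pi_sW_2^2(\mu_s,\nu_s)$, and we recover the formula of \cite{LLR}. In general, DP constrains only $k$ mixtures of the $\nu_q$. The $\nu_q$ need not coincide, so \eqref{eq:pc} is no longer a barycenter problem. We solve it in the next section by duality.

\section{Projection to DP-fairness}\label{s:dp}

\subsection{Achieving fairness using a multiplier}

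We measure the unfairness of a regressor by
\begin{equation}\label{eq:U}
\UU(Z):=\E\big|\E[\Delta|Z]\big|_1=\sup_{f:\R^d\to[-1,1]^k}\E\ip{f(Z)}{\Delta}.
\end{equation}
The supremum is the same over Borel and over continuous $f$. By \eqref{eq:bayes}, $\UU(Z)$ is twice the total variation distance between the law of $(Z,S)$ and the product of its marginals. For $B\in(0,\infty]$ put
\[
L_B(Z):=\EE(Z)+B\,\UU(Z),\qquad \EE_B:=\inf_Z L_B(Z),
\]
with the convention $\infty\cdot0=0$. Thus $\EE_\infty$ is the cost of DP-fairness.

A \emph{multiplier} is a Borel map $\lambda:\Gamma\to\R^k$ defined on a Borel set $\Gamma\subset\R^d$ of predictions. One may think of $\lambda_s(z)$ as a price for giving the prediction $z$ to a member of group $s$. Define
\[
c_\lambda(x,z):=|\eta(x)-z|^2+\ip{\lambda(z)}{\Delta(x)},\qquad \psi_\lambda(x):=\inf_{z\in\Gamma}c_\lambda(x,z).
\]
For finite $B$, let $\Lambda_B$ be the set of multipliers $\R^d\to[-B,B]^k$. Let $\Lambda_\infty$ be the set of multipliers on $\R^d$ for which $|\lambda(z)|/(1+|z|^2)$ is bounded.

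The size of the prices is governed by
\[
\kappa:=\min\big\{\E|\ip u\Delta|\ :\ u\in V,\ |u|_\infty=1\big\},
\]
where $V$ is the linear span of the support of $\Delta$. The map $u\mapsto\E|\ip u\Delta|$ is a norm on $V$ and $|\Delta|_1\le2$, so $0<\kappa\le2$ in every model.

\subsection{Projection of the Bayes regressor}

\begin{thm}\label{th:main}
Let $k\ge2$, $d\ge1$ and $B\in(0,\infty]$.
\begin{enumerate}
\item[(i)] Both extrema below are attained, and
\[
\EE_B=\min_Z L_B(Z)=\max_{\lambda\in\Lambda_B}\E\Big[\inf_{z\in\R^d}\big\{|\eta-z|^2+\ip{\lambda(z)}{\Delta}\big\}\Big].
\]
\item[(ii)] Let $\lambda_\star$ be any maximizer, and define the convex function
\[
\phi(h,\delta):=\sup_{z\in\R^d}\Big\{\ip hz-\tfrac12|z|^2-\tfrac12\ip{\lambda_\star(z)}{\delta}\Big\},\qquad (h,\delta)\in\R^d\times\R^k .
\]
Every minimizer $Z$ satisfies, almost surely,
\[
Z=\E[\eta|Z]\qquad\text{and}\qquad Z\in\argmin_z c_{\lambda_\star}(X,z)\subset\partial_h\phi(\eta,\Delta).
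\]
\item[(iii)] If $\mu_q$ is regular for $\rho$-a.e.\ $q\ne\pi$, the minimizer is unique and deterministic. It is
\[
g_B(x)=\nabla_h\phi\big(\eta(x),\Delta(x)\big).
\]
\item[(iv)] If $d=1$, $\eta\in[0,1]$ and $B\ge2/\kappa$, then $\EE_B=\EE_\infty$. Under the condition of (iii), also $g_B=g_\infty$.
\end{enumerate}
\end{thm}

The projection to fairness $g_\infty$ therefore applies to $\eta(x)$ a Brenier map that depends on the posterior of $x$. All these maps derive from one jointly convex potential. Since $\phi(h,0)=|h|^2/2$, individuals whose features say nothing about $S$ keep their Bayes prediction. Part (iv) gives a threshold for the saturation of the total variation penalty, which was observed for two groups in \cite{GL}.

\begin{rem}
For a finite set of predictions, rules of the form $\argmin_z c_\lambda(x,z)$ appear in \cite{XZ}, and in smoothed form in \cite{TCH}. The constraint $\E[\Delta|Z]=0$ and its multiplier also appear in vector quantile regression. There the law of $Z$ is prescribed, and dual attainment is known under additional hypotheses \cite{CCG,CMS}. Here the law of $Z$ is free, so every constant prediction is feasible. This is what bounds the multiplier in our proof.
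\end{rem}

The projection is also stable. For $d=1$, consider the condition
\begin{equation}\label{eq:M}
\eta\in[0,1]\ \text{ and }\ \mu_q\text{ has a density bounded by $M$, for $\rho$-a.e.\ }q .
\end{equation}

\begin{prop}\label{pr:stab}
Assume \eqref{eq:M} and $B<\infty$. Every regressor $Z$ with values in $[0,1]$ satisfies
\[
\E|Z-g_B(X)|\le2\sqrt{M\,(L_B(Z)-\EE_B)}.
\]
\end{prop}

\section{Estimation of the optimal fair regressor}\label{s:est}

In this section $d=1$, $\eta\in[0,1]$ and $1\le B<\infty$. We are given preliminary estimators $\hat\eta:\X\to[0,1]$ and $\hat\Delta=\hat p-\hat\pi$, where $\hat p(x)$ and $\hat\pi$ are probability vectors. They come from separate data and are treated as fixed. Their error is
\[
\eps:=\E|\hat\eta(X)-\eta(X)|+\E|\hat\Delta(X)-\Delta(X)|_1 .
\]
Let $\hat c_\lambda$ and $\hat\psi_\lambda$ be defined like $c_\lambda$ and $\psi_\lambda$, with $(\hat\eta,\hat\Delta)$ in place of $(\eta,\Delta)$. We post-process $\hat\eta$ using $n\ge k$ independent unlabeled copies $X_1,\dots,X_n$ of $X$. Expectation over this sample is denoted by $\bE$, and $C,c$ denote positive absolute constants.

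\subsection{Two estimators}

The first estimator solves the empirical dual problem on a grid. Discretizing the predictions goes back to \cite{ADW}, and a similar linear program is used for classification in \cite{XZ}. Our contribution is the analysis.

\medskip
\noindent\textbf{Algorithm to estimate the projection and its cost}
\begin{enumerate}
\item Let $J$ be the largest integer with $4^J\le\sqrt{n/k}$. For $0\le j\le J$, let $\Gamma_j:=2^{-j}\{0,1,\dots,2^j\}$.
\item Maximize $\frac1n\sum_{i=1}^n\hat\psi_\lambda(X_i)$ over $\lambda:\Gamma_J\to[-B,B]^k$. This is a linear program. Let $\hat\lambda$ be a solution and $\hat\EE$ the optimal value.
\item For $x\in\X$, let $\hat g(x)$ be the smallest minimizer of $\hat c_{\hat\lambda}(x,\cdot)$ on $\Gamma_J$.
\end{enumerate}

\begin{thm}\label{th:upper}
We have $\bE|\hat\EE-\EE_B|\le CB\big(\sqrt{k/n}+\eps\big)$. If \eqref{eq:M} holds, then also
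\[
\bE\,\E|\hat g(X)-g_B(X)|\le C\sqrt{MB}\,\big((k/n)^{1/4}+\sqrt\eps\big).
\]
When $B\ge2/\kappa$, these bounds hold with $\EE_\infty$ and $g_\infty$ in place of $\EE_B$ and $g_B$.
\end{thm}

The potential $\phi(\eta,\Delta)$ is a convex function of up to $k$ free variables, so one might expect exponents that deteriorate with $k$. They do not, because optimality of $\hat\lambda$ forces the coarse grid $\Gamma_j$ to be within $4^{-j}$ of the fine one on average. This allows us to chain over the grids. The phenomenon resembles lower complexity adaptation in optimal transport \cite{HSM}, but our proof uses no continuity of $\lambda$.

The second estimator controls unfairness in total variation. It runs online gradient ascent \cite{Zin} on the dual problem and randomizes over the iterates. Stochastic optimization of a smoothed dual was used for the same purpose in \cite{TCH}.

\medskip
\noindent\textbf{Algorithm to construct a nearly fair regressor}
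\begin{enumerate}
\item Let $\Gamma$ be the uniform grid of $[0,1]$ with $N=\lceil(n/k)^{1/5}\rceil+1$ points. Set $\gamma=B\sqrt{kN/n}$ and $\lambda_1=0$.
\item For $t=1,\dots,n$, let $g_t(x)$ be the smallest minimizer of $\hat c_{\lambda_t}(x,\cdot)$ on $\Gamma$. Put $a_t(z)=\hat\Delta(X_t)\one_{\{g_t(X_t)=z\}}$ for $z\in\Gamma$. Obtain $\lambda_{t+1}$ by clipping the entries of $\lambda_t+\gamma a_t$ to $[-B,B]$.
\item Let $\tilde g$ predict $g_t(x)$, with $t$ drawn uniformly from $[n]$.
\end{enumerate}

\begin{thm}\label{th:online}
We have $\bE L_B(\tilde g)-\EE_B\le CB\big((k/n)^{2/5}+\eps\big)$. When $B\ge4/\kappa$,
\[
\bE\big[\,|\EE(\tilde g)-\EE_\infty|+\UU(\tilde g)\big]\le CB\big((k/n)^{2/5}+\eps\big).
\]
\end{thm}

\subsection{Optimality of the rates}

Let $\mathcal M_k$ be the set of models on $\X=[0,1]\times\{-1,1\}$ with $k$ groups that satisfy $\kappa\ge1/3$ and \eqref{eq:M} with $M=3$. The upper bounds above apply to $\mathcal M_k$ with $B=12$.

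\begin{thm}\label{th:lower}
Let $k\ge2$ and let $n$ exceed an absolute constant. Let $\check\EE$ be any real-valued estimator and $\check g$ any estimated regressor, possibly randomized. Both may use the true $\eta,p,\pi$ and $n$ independent copies of $(X,S,Y)$. Then
\begin{align*}
\sup_{\mathcal M_k}\bE|\check\EE-\EE_\infty|&\ge c\,n^{-1/2},\\
\sup_{\mathcal M_k}\bE\,\E|\check g-g_\infty(X)|&\ge c\,n^{-1/4},\\
\sup_{\mathcal M_k}\bE\big[(\EE(\check g)-\EE_\infty)_++\UU(\check g)\big]&\ge c\,n^{-2/5}.
\end{align*}
\end{thm}

\begin{rem}
In the models used in the proof, the density of $\eta$ given $S=s$ lies between $1/2$ and $3/2$ on $[0,1]$. Under such bounds the aware post-processing error is $O(n^{-1/2})$ \cite{CDHOP}. The slower rate is caused by individuals whose features carry little information about $S$. A small imbalance elsewhere in the population can force a much larger shift of their predictions.
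\end{rem}

\begin{rem}
The $n^{-1/2}$ guarantee of \cite{TCH} does not contradict the third bound. It concerns the Euclidean norm of the disparities at the points of a grid. This norm can be smaller than total variation by the square root of the size of the grid.
\end{rem}

\section{Conclusion}

We have computed the cost of demographic parity and the projection to fairness for any number of groups, whether or not the sensitive variable is observed. For scalar responses we have found the optimal dependence on $n$ in three estimation problems. Several questions remain. We do not know the optimal dependence on $k$ and $\kappa$, nor the rates for $d\ge2$. The bound on the multiplier uses that $V$ has finite dimension. When does a multiplier exist for a continuous sensitive variable?

\appendix
\section{Proofs}\label{s:proofs}

We begin with two standard observations.

\emph{Realization.} Suppose $(\eta',p')$ has the law of $(\eta,p)$ and $Z'$ is square-integrable. Then $(\eta',p',Z')$ has the law of $(\eta,p,Z)$ for some regressor $Z$. Indeed, one uses $U$ to sample from the conditional law of $Z'$ given $(\eta',p')$.

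\emph{Compactness.} If $\EE(Z_m)$ is bounded, then so is $\E|Z_m|^2$, and the laws of $(\eta,p,Z_m)$ are tight. Along a subsequence they converge to the law of $(\eta,p,Z)$ for some regressor $Z$. Along this subsequence, $\EE(Z)\le\liminf\EE(Z_m)$. Also $\UU(Z)\le\liminf\UU(Z_m)$ by \eqref{eq:U}, and the profiles converge weakly by \eqref{eq:bayes}.

\begin{proof}[Proof of Theorem~\ref{th:pc}]
Let $Z\in\GG$ and let $\nu_q$ be its law given $p=q$. By \eqref{eq:bayes}, the profile of $Z$ is the tuple in \eqref{eq:pc}. Moreover
\begin{equation}\label{eq:cond}
\E\big[|Z-\eta|^2\,\big|\,p=q\big]\ge W_2^2(\mu_q,\nu_q).
\end{equation}
This gives ``$\ge$'' in \eqref{eq:pc}. Conversely, take an admissible kernel. Optimal couplings of $\mu_q$ and $\nu_q$ can be chosen measurably in $q$ \cite[Corollary 5.22]{Vil}. Realizing them gives a regressor in $\GG$ with equality in \eqref{eq:cond}. This proves \eqref{eq:pc}. For closed $\GG$, attainment follows from compactness.

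By \eqref{eq:pc}, a minimizer $Z$ has equality in \eqref{eq:cond} for $\rho$-a.e.\ $q$. An optimal quadratic coupling with regular first marginal is concentrated on a graph. This is Brenier's theorem, or monotone rearrangement if $d=1$ \cite[Theorem 9.4]{Vil}. Hence the law of $Z$ given $(\eta,p)$ is a.s.\ a point mass.

If $\GG$ is convex, choosing between two minimizers by a fair coin gives a third minimizer. It too is a function of $(\eta,p)$, so the first two agree a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: the primal problem.} Constants are fair, so $\EE_B<\infty$. A minimizer $Z$ exists by compactness. By \eqref{eq:U}, $\UU(F(Z))\le\UU(Z)$ for every Borel $F$. For $Z'=\E[\eta|Z]$ we have $\EE(Z)=\EE(Z')+\E|Z-Z'|^2$. Minimality therefore forces $Z=\E[\eta|Z]$.

If $\lambda\in\Lambda_B$ and $Z$ is any regressor with $L_B(Z)<\infty$, conditioning on $Z$ gives
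\begin{equation}\label{eq:weak}
\E\psi_\lambda(X)\le\E c_\lambda(X,Z)=\EE(Z)+\E\ip{\lambda(Z)}{\E[\Delta|Z]}\le L_B(Z).
\end{equation}
The left side is well defined. Indeed, $\psi_\lambda$ is an upper semicontinuous function of $(\eta,\Delta)$, and it is bounded above by the integrable function $c_\lambda(\cdot,0)$.

\emph{Step 2: finitely many predictions.} Let $\{0\}\subset A_1\subset A_2\subset\cdots$ be finite sets whose union $A$ is dense in $\R^d$. A regressor with values in $A_m$ is described by functions $K_z(x)\ge0$, $z\in A_m$, with sum $1$. These form a convex weak-$*$ compact subset of $L^\infty(\P_X)^{A_m}$.

The function $\sum_z\E[K_z(X)c_\lambda(X,z)]$ is affine and continuous in each of $K$ and $\lambda$. Let $\lambda$ range over the convex set of maps $A_m\to\R^k$ with $|\lambda(z)|_\infty\le B$. The supremum over $\lambda$ equals $L_B$ of the regressor, which is at least $\EE_B$. The minimum over $K$ equals $\E\psi_\lambda(X)$. As the set of $K$ is compact, Sion's minimax theorem \cite{Sion} allows us to exchange the two operations. Since also $\psi_0\ge0$, there are multipliers $\lambda_m$ on $A_m$ with $|\lambda_m(z)|_\infty\le B$ and
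\[
\E\psi_{\lambda_m}(X)\ge\max(0,\EE_B-1/m).
\]

\emph{Step 3: a bound uniform in $m$.} If $B<\infty$, put $b(z)=B$. If $B=\infty$, replace $\lambda_m(z)$ by the orthogonal projection of $\lambda_m(z)-\lambda_m(0)$ on $V$. This leaves $\E\psi_{\lambda_m}(X)$ unchanged, because $\Delta\in V$ and $\E\Delta=0$. Fix $z\in A_m$ and write $u=\lambda_m(z)$. Keeping only the predictions $0$ and $z$ in the minimum, we get
\begin{align*}
0&\le\E\min\big(|\eta|^2,\ |\eta-z|^2+\ip u\Delta\big)\\
&\le\E\max\big(|\eta|^2,|\eta-z|^2\big)+\E\min(0,\ip u\Delta).
\end{align*}
Since $\ip u\Delta$ is centered, the last term equals $-\frac12\E|\ip u\Delta|$. Hence
\begin{equation}\label{eq:b}
|\lambda_m(z)|_\infty\le b(z):=\frac2\kappa\,\E\max\big(|\eta|^2,|\eta-z|^2\big).
\end{equation}
In both cases $b$ is continuous and grows at most quadratically.

\emph{Step 4: passing to the limit.} By diagonal extraction, along a subsequence $\lambda_m(z)\to\lambda(z)$ for every $z\in A$. For $l\le m$ we have $\E\min_{z\in A_l}c_{\lambda_m}(X,z)\ge\EE_B-1/m$. Let $m\to\infty$ by dominated convergence, and then $l\to\infty$ by monotone convergence. This gives
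\[
\E\inf_{z\in A}c_\lambda(X,z)\ge\EE_B .
\]
Let $H$ be the closure of $\{(z,\lambda(z)):z\in A\}$. Its section above each $z\in\R^d$ is nonempty, compact and bounded by $b(z)$. So $H$ contains the graph of a Borel map $\lambda_\star\in\Lambda_B$, for instance the lexicographic minimum of the sections. The expression $|\eta-z|^2+\ip u\Delta$ is continuous in $(z,u)$. Hence $\psi_{\lambda_\star}\ge\inf_{z\in A}c_\lambda(\cdot,z)$. With \eqref{eq:weak}, this proves (i).

\emph{Step 5: the form of the minimizers.} For any optimal pair $(Z,\lambda_\star)$, equality holds in \eqref{eq:weak}. Thus $Z$ minimizes $c_{\lambda_\star}(X,\cdot)$ a.s. Any such minimizer attains the supremum defining $\phi(\eta,\Delta)$, so it is a subgradient of $\phi(\cdot,\Delta)$ at $\eta$. This proves (ii).

For a convex function on $\R^d$, consider the boundary of its domain together with the interior points where it is not differentiable. This set is Lebesgue-null, and it is countable if $d=1$. So if $\mu_q$ is regular, $\phi(\cdot,q-\pi)$ is differentiable at $\mu_q$-a.e.\ point where it is finite. For $q=\pi$ it equals $|\cdot|^2/2$, which is differentiable everywhere. Conditioning on $p$ in (ii) proves (iii).

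Finally, suppose $d=1$ and $\eta\in[0,1]$. By \eqref{eq:b}, the multiplier $\lambda_\star$ constructed for $B=\infty$ is bounded by $2/\kappa$ on $[0,1]$. Let $B\ge2/\kappa$ and let $Z$ minimize $L_B$. Then $Z=\E[\eta|Z]\in[0,1]$, so
\[
\EE_\infty\le\E c_{\lambda_\star}(X,Z)\le L_B(Z)=\EE_B\le\EE_\infty .
\]
In particular every minimizer of $L_\infty$ minimizes $L_B$, and (iv) follows.
\end{proof}

From now on $d=1$ and $\eta\in[0,1]$. Let $\lambda$ be a bounded multiplier on $\Gamma\subset[0,1]$. For a regressor $Z$ with values in $\Gamma$, put
\[
\gap_\lambda(Z):=\E[c_\lambda(X,Z)-\psi_\lambda(X)]\ge0.
\]
The next lemma follows the general idea of bounding the distance between transport plans by a duality gap, as in \cite{LN}. It needs no smoothness of the potential.

\begin{lem}\label{le:gap}
Under \eqref{eq:M}, any two regressors with values in $\Gamma$ satisfy
\[
\E|Z-Z'|\le2\sqrt{M\gap_\lambda(Z)}+2\sqrt{M\gap_\lambda(Z')}.
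\]
\end{lem}

\begin{proof}
Let $\phi_\delta(h)=\sup_{z\in\Gamma}\{hz-z^2/2-\ip{\lambda(z)}\delta/2\}$. This is a finite convex function on $\R$. Its right derivative $T_\delta$ is nondecreasing, with values in $[0,1]$. Put $G=c_\lambda(X,Z)-\psi_\lambda(X)$. For $r>0$, taking $z=Z$ in the supremum gives
\[
\phi_\Delta(\eta\pm r)\ge\phi_\Delta(\eta)-G/2\pm rZ .
\]
By convexity, $T_\Delta(\eta-r)-G/(2r)\le Z\le T_\Delta(\eta+r)+G/(2r)$. Therefore
\[
|Z-T_\Delta(\eta)|\le T_\Delta(\eta+r)-T_\Delta(\eta-r)+G/(2r).
\]
Now $\int_\R(T_\delta(h+r)-T_\delta(h-r))\,\ud h\le2r$. Conditioning on $\Delta$ and using \eqref{eq:M}, we obtain
\[
\E|Z-T_\Delta(\eta)|\le2Mr+\gap_\lambda(Z)/(2r).
\]
Optimize in $r$, do the same for $Z'$, and add the two bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stab}]
Let $\lambda$ be the restriction of $\lambda_\star$ to $[0,1]$. By Theorem~\ref{th:main}(ii), $g_B(X)$ lies in $[0,1]$ and minimizes $c_{\lambda_\star}(X,\cdot)$. Hence $\gap_\lambda(g_B)=0$ and $\E\psi_\lambda(X)=\EE_B$. It follows that $\gap_\lambda(Z)\le L_B(Z)-\EE_B$, and Lemma~\ref{le:gap} applies.
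\end{proof}

For the upper bounds, let $P$ be the law of $X$, let $P_n$ be the empirical measure, and put $\tau=\sqrt{k/n}\le1$. For $z\in[0,1]$ and $|\lambda(z)|_\infty\le B$,
\begin{equation}\label{eq:e}
|\hat c_\lambda(\cdot,z)-c_\lambda(\cdot,z)|\le e:=2|\hat\eta-\eta|+B|\hat\Delta-\Delta|_1,\qquad Pe\le2B\eps .
\end{equation}
Let $Z_\star$ minimize $L_B$. Let $Z_\Gamma$ be its rounding to the nearest point of a uniform grid $\Gamma$ of $[0,1]$ with mesh $\ell$. Since $Z_\star=\E[\eta|Z_\star]$, we have $\EE(Z_\Gamma)=\EE(Z_\star)+\E|Z_\Gamma-Z_\star|^2$. Rounding does not increase $\UU$. So, as in \eqref{eq:weak}, every $\lambda:\Gamma\to[-B,B]^k$ satisfies
\begin{equation}\label{eq:round}
P\psi_\lambda\le\E c_\lambda(X,Z_\Gamma)\le L_B(Z_\Gamma)\le\EE_B+\ell^2 .
\end{equation}
We also use a standard Chernoff bound.

\begin{lem}\label{le:chernoff}
Let $\FF$ be a finite family of functions with values in $[0,b]$, and let $0<\theta\le1$. Then
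\[
\bE\max_{f\in\FF}\{Pf-(1+\theta)P_nf\}\le\frac{2b\log|\FF|}{\theta n}.
\]
\end{lem}

\begin{proof}
By scaling, take $b=1$. For $y\in[0,1]$ we have $\exp(-\theta y)\le1-(1-\exp(-\theta))y\le1-\frac{\theta}{1+\theta}y$. Hence, for each $f$,
\[
\bE\exp\Big(\frac{n\theta}{1+\theta}\big(Pf-(1+\theta)P_nf\big)\Big)\le1 .
\]
Sum over $f$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By the choice of $J$, $\tau\le4^{-J}<4\tau$. For $0\le j\le J$ set
\[
\hat\psi^j=\min_{z\in\Gamma_j}\hat c_{\hat\lambda}(\cdot,z),\qquad \psi^j=\min_{z\in\Gamma_j}c_{\hat\lambda}(\cdot,z).
\]
These functions decrease with $j$ and take values in $[-2B,3B]$. Also $\hat\EE=P_n\hat\psi^J$.

\emph{Step 1: coarse grids are nearly optimal on average.} We claim that
\begin{equation}\label{eq:coarse}
P_n(\hat\psi^j-\hat\psi^J)\le4^{-j}.
\end{equation}
Let $\E_n$ denote expectation when $X\sim P_n$. Among randomized predictions with values in $\Gamma_J$, let $Z$ minimize
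\[
\E_n(\hat\eta-Z)^2+B\sum_{z\in\Gamma_J}|a(z)|_1,\qquad a(z):=\E_n[\hat\Delta\one_{\{Z=z\}}].
\]
By the finite-dimensional minimax theorem, $(Z,\hat\lambda)$ is a saddle point of $\E_n\hat c_\lambda(X,Z)$. Thus
\[
\E_n\hat c_{\hat\lambda}(X,Z)=P_n\hat\psi^J,\qquad \ip{\hat\lambda(z)}{a(z)}=B|a(z)|_1\quad\text{for all }z\in\Gamma_J.
\]
Replacing one value of $Z$ by another grid point cannot increase $\sum_z|a(z)|_1$. So $Z$ is a nearest grid point to $m(Z):=\E_n[\hat\eta|Z]$, and $|m(Z)-Z|\le2^{-J-1}$.

Let $F$ round to the nearest point of $\Gamma_j$, so that $|F(Z)-Z|\le2^{-j-1}$. Then
\[
\E_n(\hat\eta-F(Z))^2-\E_n(\hat\eta-Z)^2=\E_n\big[(Z-F(Z))^2+2(m(Z)-Z)(Z-F(Z))\big]\le4^{-j}.
\]
Moreover $\ip{\hat\lambda(F(z))}{a(z)}\le B|a(z)|_1=\ip{\hat\lambda(z)}{a(z)}$. Hence
\[
P_n\hat\psi^j\le\E_n\hat c_{\hat\lambda}(X,F(Z))\le P_n\hat\psi^J+4^{-j},
\]
which is \eqref{eq:coarse}.

\emph{Step 2: chaining over the grids.} Restrict $\hat\lambda$ to $\Gamma_j$ and round each entry to the nearest multiple of $B4^{-j}$. Call the result $\lambda^j$, and put $f_j=\psi_{\lambda^j}+2B4^{-j}$. Since $|\Delta|_1\le2$,
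\begin{equation}\label{eq:sandwich}
\psi^j+B4^{-j}\le f_j\le\psi^j+3B4^{-j}.
\end{equation}
Set $f_{-1}=6B$ and $\zeta_j=f_{j-1}-f_j$ for $0\le j\le J$. By \eqref{eq:sandwich} and the monotonicity of $\psi^j$, we have $0\le\zeta_j\le8B$. For $j\ge1$ we also have $\zeta_j\le\psi^{j-1}-\psi^J+12B4^{-j}$. So \eqref{eq:e} and \eqref{eq:coarse} give
\[
P_n\zeta_j\le16B4^{-j}+2P_ne .
\]
This bound holds trivially for $j=0$.

There are at most $(2\cdot4^j+1)^{k(2^j+1)}$ possible values of $\lambda^j$. Hence $\zeta_j$ belongs to a deterministic family $\FF_j$ of $[0,8B]$-valued functions with $\log|\FF_j|\le Ck(j+1)2^j$. Take $\theta_j=3^j\tau$. Then $\theta_j\le1$ and $\sum_{j\le J}\theta_j\le3/2$. Lemma~\ref{le:chernoff} yields
\begin{align*}
\bE(P-P_n)\zeta_j&\le\theta_j\,\bE P_n\zeta_j+\frac{16B\log|\FF_j|}{\theta_jn}\\
&\le16B\tau(3/4)^j+4B\eps\,\theta_j+CB\tau(j+1)(2/3)^j .
\end{align*}
Summing over $j$ gives $\bE(P_n-P)f_J\le CB(\tau+\eps)$. Now $\hat\EE\le P_nf_J+P_ne$ and $Pf_J\le P\psi^J+12B\tau$. Therefore
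\begin{equation}\label{eq:chain}
\bE[\hat\EE-P\psi^J]\le CB(\tau+\eps).
\end{equation}

\emph{Step 3: the cost.} By \eqref{eq:round}, $P\psi^J\le\EE_B+4\tau$. So \eqref{eq:chain} gives $\bE[\hat\EE-\EE_B]\le CB(\tau+\eps)$.

For the other direction, let $\lambda$ be the restriction to $\Gamma_J$ of a maximizer $\lambda_\star\in\Lambda_B$. Then $P\psi_\lambda\ge\EE_B$ and $\hat\EE\ge P_n\psi_\lambda-P_ne$. The function $\psi_\lambda$ is deterministic and bounded by $3B$, so
\begin{equation}\label{eq:other}
\bE(\EE_B-\hat\EE)_+\le3B/\sqrt n+2B\eps .
\end{equation}
The first claim follows from $|y|=y+2(-y)_+$.

\emph{Step 4: the regressor.} By \eqref{eq:e}, $\gap_{\hat\lambda}(\hat g)\le2Pe\le4B\eps$. By \eqref{eq:round},
\[
\gap_{\hat\lambda}(Z_{\Gamma_J})\le4\tau+(\EE_B-\hat\EE)+(\hat\EE-P\psi^J).
\]
By \eqref{eq:chain} and \eqref{eq:other}, the right side has expectation at most $CB(\tau+\eps)$. Lemma~\ref{le:gap} and Jensen's inequality give $\bE\,\E|\hat g(X)-Z_{\Gamma_J}|\le C\sqrt{MB(\tau+\eps)}$. Finally, $|Z_{\Gamma_J}-g_B(X)|\le2^{-J-1}\le\sqrt\tau$ and $M\ge1$. This proves the second claim. The last one follows from Theorem~\ref{th:main}(iv).
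\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:online}]
View $\lambda_t$ and $a_t$ as vectors in $\R^{kN}$. Since $\hat\Delta$ is a difference of probability vectors, $|a_t|^2\le2$. Clipping is the Euclidean projection on $[-B,B]^{kN}$. So for every $\lambda$ in this cube,
\[
|\lambda_{t+1}-\lambda|^2\le|\lambda_t-\lambda|^2+2\gamma\ip{\lambda_t-\lambda}{a_t}+2\gamma^2 .
\]
Summing over $t$ gives $\frac1n\sum_t\ip{\lambda-\lambda_t}{a_t}\le B^2kN/(2\gamma n)+\gamma=3\gamma/2$. Let $\bar a=\frac1n\sum_ta_t$. Maximizing over $\lambda$ and using the definition of $g_t$, we get
\[
\frac1n\sum_t\big(\hat\eta(X_t)-g_t(X_t)\big)^2+B|\bar a|_1\le\frac1n\sum_t\hat\psi_{\lambda_t}(X_t)+\frac{3\gamma}2 .
\]
We now take expectations, noting that $X_t$ is independent of $\lambda_t$. By \eqref{eq:e} and \eqref{eq:round}, $\bE\hat\psi_{\lambda_t}(X_t)\le\EE_B+(N-1)^{-2}+Pe$. The first term on the left has expectation $\bE\,\E(\hat\eta-\tilde g)^2$.

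Put $\tilde a(z)=\E[\hat\Delta\one_{\{\tilde g=z\}}]=\frac1n\sum_tP(\hat\Delta\one_{\{g_t=z\}})$. Then $\bar a-\tilde a$ is an average of $n$ martingale differences, so $\bE|\bar a-\tilde a|^2\le2/n$. Hence $B\,\bE|\bar a-\tilde a|_1\le\sqrt2\,\gamma$. Since $L_B(\tilde g)\le\E(\hat\eta-\tilde g)^2+B|\tilde a|_1+Pe$, we conclude that
\[
\bE L_B(\tilde g)-\EE_B\le(N-1)^{-2}+3\gamma+4B\eps\le CB(\tau^{4/5}+\eps).
\]

Suppose $B\ge4/\kappa$, so that $B\ge2$. Put $R=L_B(\tilde g)-\EE_B$. By Theorem~\ref{th:main}(iv), $L_{B/2}(\tilde g)\ge\EE_\infty=\EE_B$. Subtracting gives $\UU(\tilde g)\le\frac B2\UU(\tilde g)\le R$. It follows that $-R\le\EE(\tilde g)-\EE_\infty\le R$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{A family of models.} Write $X=(h,\sigma)\in[0,1]\times\{-1,1\}$ and let $Y=\eta=h$. Let $Q_0$ be the uniform law on $\X$. Given $w:[0,1]\to(0,1/2]$, set
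\[
\pi=\Big(\frac12,\frac1{2(k-1)},\dots,\frac1{2(k-1)}\Big),\qquad v=\Big(1,\frac{-1}{k-1},\dots,\frac{-1}{k-1}\Big),\qquad p=\pi+\sigma w(h)v .
\]
Let $u:[0,1]\to[-1/2,1/2]$ satisfy $\int u=\int wu=0$. Let $X$ have the law $Q_u$ with density $1+\sigma u(h)$ with respect to $Q_0$. Then $\E p=\pi$, $\Delta=\sigma w(h)v$ and $\kappa=|v|^2\int w\ge\int w$. Moreover
\[
\UU(Z)=2\sup_{|f|\le1}\E[\sigma w(h)f(Z)].
\]

For fixed $w$, the objects $\eta,p,\pi$ and the law of $(S,Y)$ given $X$ do not depend on $u$. The Kullback--Leibler divergence between $Q_u$ and $Q_{u'}$ is at most their $\chi^2$ divergence, hence at most $2\int(u-u')^2$. By Pinsker's inequality, if
\begin{equation}\label{eq:close}
n\int(u-u')^2\le1/4,
\end{equation}
then the laws of the two samples are within $1/2$ in total variation. In that case, for any parameter in a metric space, the expected errors of an estimator under $u$ and $u'$ add up to at least half the distance between the two parameter values. This is Le Cam's argument \cite[Chapter 2]{Tsy}.

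We also need an upper bound on the cost. The measures $w(1+u)\,\ud h$ and $w(1-u)\,\ud h$ have equal mass. Let $T$ be the increasing map that pushes the first to the second. The regressor equal to $T(h)$ if $\sigma=1$, and to $h$ otherwise, is DP-fair. Comparing the two distribution functions bounds $|T(h)-h|$. Since $\P(\sigma=1)=1/2$, this gives
\begin{equation}\label{eq:competitor}
\EE_\infty\le\frac12\left(\frac{2\sup_t|\int_0^twu|}{\inf w(1-|u|)}\right)^2 .
\end{equation}

\emph{The cost.} Take $w\equiv1/2$ and $u_t=t(\one_{[0,1/2]}-\one_{(1/2,1]})$ for $0\le t\le1/2$. These models lie in $\mathcal M_k$. Their cost $D(t)$ does not depend on $k$. By Theorem~\ref{th:main}(i), $D$ is a supremum of affine functions of $t$, so it is convex. We have $D(0)=0$. Also $D(1/4)>0$, because the minimum is attained and $\eta$ is not fair. Hence $D(1/4+r)-D(1/4)\ge4rD(1/4)$. For $r=n^{-1/2}/2$ the pair $u_{1/4},u_{1/4+r}$ satisfies \eqref{eq:close}, and the first bound follows.

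\emph{The regressor.} Let $a=n^{-1/2}/2$ and $\omega=6\sqrt a$, with $n$ so large that $\omega\le1/4$. Take $w=\omega$ on $(1/3,2/3)$ and $w=1/2$ elsewhere. We compare $Q_0$ with $Q_u$, where $u=a(\one_{[0,1/3]}-\one_{[2/3,1]})$. In both models $\kappa\ge1/3$, and the density of $h$ given $p$ is at most $3$. Condition \eqref{eq:close} holds.

Under $Q_0$, the optimal fair regressor is $h$. Let $g$ be the optimal fair regressor under $Q_u$. By \eqref{eq:competitor}, under $Q_u$,
\[
\E|g-h|^2\le\frac12\Big(\frac a{3\omega}\Big)^2=\frac a{648}.
\]
Let $f$ equal $1$ on $(-\infty,4/9]$ and $0$ on $[5/9,\infty)$, and be affine in between. It is $9$-Lipschitz. If $h\notin(1/3,2/3)$, then $f(z)\ne f(h)$ forces $|z-h|\ge1/9$, so $|f(z)-f(h)|\le81|z-h|^2$. Since $g$ is fair under $Q_u$,
\[
\frac a6=\E[\sigma wf(h)]=\E\big[\sigma w(f(h)-f(g))\big]\le9\omega\,\E|g-h|+\frac{81}2\cdot\frac a{648}.
\]
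The last term is $a/16$. Thus $\E|g-h|\ge a/(90\omega)=\sqrt a/540$. The norms of $L^1(Q_0)$ and $L^1(Q_u)$ agree up to a factor $2$, so Le Cam's argument gives the second bound.

\emph{Risk and unfairness.} Take $w\equiv1/2$, $m=\lceil n^{1/5}\rceil$ and $a=m^{-2}/4$. Let $b$ vanish outside $[0,1]$ and interpolate linearly the values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$. For $j\in[m]$ put $f_j(z)=b(mz-j+1)$, so that $\int f_j=0$ and $\int f_j^2=1/(3m)$. For $\xi\in\{-1,1\}^m$ let $u_\xi=a\sum_j\xi_jf_j$. These models lie in $\mathcal M_k$. Two of them that differ in one coordinate of $\xi$ satisfy \eqref{eq:close}. By \eqref{eq:competitor}, $\EE_\infty\le m^{-6}$ in each of them.

For a regressor $Z$, the number $\beta_j(Z):=-\E_{Q_0}[\sigma f_j(Z)]$ does not depend on $\xi$. Under $Q_{u_\xi}$,
\[
\E[\sigma f_j(Z)]=\frac{a\xi_j}{3m}-\beta_j(Z)+\E_{Q_0}\big[u_\xi(h)(f_j(Z)-f_j(h))\big].
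\]
Every sum $\sum_j\pm f_j$ is bounded by $1$ and is $4m$-Lipschitz. So $\sum_j|\E[\sigma f_j(Z)]|\le\UU(Z)$ and $\sum_j|f_j(Z)-f_j(h)|\le4m|Z-h|$. Using also $Q_0\le2Q_{u_\xi}$, we obtain
\[
\sum_{j=1}^m\Big|\beta_j(Z)-\frac{a\xi_j}{3m}\Big|\le\UU(Z)+4am\sqrt{2\EE(Z)} .
\]
Take $Z=\check g$, and regard $\beta_j(\check g)$ as an estimator of $a\xi_j/(3m)$. Apply Le Cam's argument to each coordinate and average over $\xi$, as in Assouad's lemma. For some $\xi$, the left side then has expectation at least $a/6$. For this $\xi$, either $\bE\,\UU(\check g)\ge a/12$ or $\bE\,\EE(\check g)\ge\frac12(48m)^{-2}$. Since $\EE_\infty\le m^{-6}$, both cases give a lower bound $cm^{-2}$ for large $n$. This is the third bound.
\end{proof}

\end{document}
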